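# Near-Optimal Feature Clustering for Randomly Shifted Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex loss over predictors in $[-1,1]^d$ whose coefficients take at most $Q$ distinct values, where both the groups and the values are learned. We give a randomized polynomial time bicriteria algorithm in a smoothed model. For any convex $L$-Lipschitz loss whose argument is shifted by a uniform vector in $[-\rho,\rho]^d$, it reaches the optimal $Q$-group loss up to $\epsilon$ with high probability, using $O((Q/\rho)\log^5 d\,\log(dL/\epsilon))$ groups and coefficients in $[-1-2\rho,1+2\rho]$. In regression, this requires no assumption on the design, the noise or the number of samples. The algorithm rests on a geometric result. If a convex body in $[-1,1]^d$ contains a known cube of half-side $r$, and its projection on every set of $s$ coordinates has volume at least $q^{-s}$, then a point of the body with $O(q\log^5 d\,\log(d/r))$ distinct entries can be found in polynomial time. This count is tight up to powers of $\log d$. Assuming hardness of learning with errors with subexponential modulus, we show that, already for least squares, efficient algorithms need the factor $\log(L/\epsilon)$ up to a $\log d$ term, cannot reach our bound with equally spaced values, and cannot dispense with the shift.

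## 1. Introduction

A linear predictor with few distinct coefficients is cheap to store and easy to read, since features with the same coefficient can be merged. Grouping penalties were designed for this purpose [Bondell and Reich, 2008], and the same constraint appears in neural network compression as weight sharing [Han et al., 2016].

Roulet, Fogel, d'Aspremont and Bach [2015] proposed to learn the groups and their values by minimizing the prediction loss itself. Their formulation allows any loss. Their recovery guarantee covers least squares with an exactly clustered true vector, an isotropic random design and about $d\log Q$ samples. It leaves open what can be computed for an arbitrary design or loss, when the data were not generated by a clustered vector.

The simplest method solves the unconstrained problem and rounds its solution, which takes $O(L/\epsilon)$ values to lose at most $\epsilon$. When features are redundant, the best clustered predictor can be exponentially more economical, because errors on different coefficients cancel. Sequential rounding methods for quadratic losses [Frantar et al., 2023, Chee et al., 2023] capture part of this cancellation. They are instances of the nearest plane algorithm [Babai, 1986, Birnick, 2025, Chen et al., 2025]. With one step size per coordinate and entropy coding, they come within a fraction of a bit of the rate-distortion bound for Gaussian weights at high rate [Lifar et al., 2026]. That result controls the average number of bits per coordinate, and does not bound the number of values shared by all coordinates.

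We show here that the optimal loss with $Q$ groups can be reached in polynomial time for every convex loss, at the price of a random shift of size $\rho$, a box enlarged by $2\rho$, and

$$O\Big(\frac{Q}{\rho}\,\log^5 d\,\log\frac{dL}{\epsilon}\Big)$$

groups in place of $Q$ (Theorem 4.2). In regression, the shift is a perturbation of the true coefficients, in the spirit of smoothed analysis [Spielman and Teng, 2004].

First, a counting argument shows that if good clustered predictors exist for a small fraction of the shifts, then a sublevel set of the loss has large coordinate projections. We then prove an algorithmic converse for all convex bodies (Theorem 4.1). For lattices, the analogous statement is the subspace flatness theorem [Kannan and Lovász, 1988, Reis and Rothvoss, 2023], which involves all rational projections and comes with exponential time algorithms. Efficient rounding in convex sets is also central to discrepancy theory, where the hypotheses bear on Gaussian measure or on coordinate sections [Rothvoss, 2014, Eldan and Singh, 2014, Dadush et al., 2018]. Sections can be exponentially smaller than projections. The freedom to choose the values is what lets us use projections.

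Finally, we prove lower bounds. The geometric theorem is tight up to powers of $\log d$. Under a learning with errors assumption, the logarithmic dependence on the accuracy, the use of unequally spaced values and the random shift are each necessary.

## 2. Learning with clustered features

Let $d\ge2$ and let $\mathcal W_Q$ be the set of vectors in $\mathbb R^d$ with at most $Q$ distinct entries. These are the vectors $w=Zv$ with $v\in\mathbb R^Q$, $Z\in\{0,1\}^{d\times Q}$ and $Z\mathbf 1=\mathbf 1$. For $S\subset\{1,\dots,d\}$, we write $P_S$ for the projection on the coordinates in $S$, $w_S=P_Sw$, and $K_S$ for a principal submatrix of $K$. We use $\log$ for the base two logarithm.

### 2.1. Randomly shifted losses

Let $F:\mathbb R^d\to\mathbb R$ be convex, and $L$-Lipschitz on $[-4,4]^d$ for the $\ell_\infty$ norm. Given $\rho\in(0,1]$ and $\xi\in[-\rho,\rho]^d$, set $F_\xi(w)=F(w-\xi)$. We study the problem

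$$
\begin{array}{ll}
\text{minimize} & F_\xi(w)\\
\text{subject to} & w\in\mathcal W_Q\cap[-1,1]^d
\end{array}\tag{1}
$$

in the variable $w$, and denote its value by $\mathrm{OPT}_Q(\xi)$. The function $F$ is arbitrary, and $\xi$ is then drawn uniformly from $[-\rho,\rho]^d$. Our algorithm only evaluates $F_\xi$ and does not need to know $\xi$.

For example, fix any design $X\in\mathbb R^{n\times d}$ with rows $x_i^T$, any vector $w_0$, any noise $\eta$ and any convex function $\ell$. If $y=X(w_0+\xi)+\eta$, the empirical loss $\frac1n\sum_i\ell(y_i-x_i^Tw)$ has the form $F_\xi(w)$. This covers least squares, Huber and quantile regression. Taking $F(e)=\|Xe\|$, in any norm, gives the problem of clustering the weights of a trained predictor $\xi$. For the logistic loss, the shift adds an offset $-x_i^T\xi$ to each score. A regularizer included in $F$ is shifted with it.

### 2.2. Volumes of coordinate projections

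The function $\mathrm{OPT}_Q$ is continuous, and we define its low quantile

$$f_Q=\inf\{f:\ \mathbb P(\mathrm{OPT}_Q(\xi)\le f)\ge d^{-Q}\}.$$

Thus

$$\mathbb P(\mathrm{OPT}_Q(\xi)<f_Q)\ \le\ d^{-Q}\ \le\ \mathbb P(\mathrm{OPT}_Q(\xi)\le f_Q).\tag{2}$$

The next result is all that we will use about the optimal solutions of (1).

**Proposition 2.1.** *Let $\delta\in(0,1]$, $b=\lceil Q\log(3d/\delta)\rceil$ and*

$$D=\{e\in[-1-\rho,1+\rho]^d:\ F(e)\le f_Q+L\delta\}.$$

*Then $\operatorname{vol}(P_SD)\ge(\rho/Q)^{|S|}$ whenever $|S|>b$.*

**Proof.** Suppose $\mathrm{OPT}_Q(\xi)\le f_Q$, and round the entries of an optimal solution toward zero to multiples of $\delta$. The result $w$ lies in $\mathcal W_Q$ and satisfies $w-\xi\in D$, so $\xi_S\in w_S-P_SD$. There are at most $(3/\delta)^QQ^{|S|}$ possible vectors $w_S$. By (2) and a union bound,

$$d^{-Q}\le(3/\delta)^Q\,Q^{|S|}\,\frac{\operatorname{vol}(P_SD)}{(2\rho)^{|S|}}.$$

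The claim follows since $(3d/\delta)^Q\le2^{|S|}$. ∎

## 3. Rounding in two visits

We first round a vector so that the error is dominated by a prescribed Gaussian. Throughout this section, $m\le d$ and $K\in\mathbb R^{m\times m}$ is symmetric, with $K\succeq\nu^2I$ for some $\nu>0$ and $K_{jj}\le1$ for all $j$.

Sequential rounding visits each coordinate once, with a step proportional to its standard deviation given the previous coordinates. Early coordinates then need few values and late ones may need very many. We balance this by visiting each coordinate twice. The idea of splitting a variable in two comes from rate splitting in information theory [Rimoldi and Urbanke, 1996, Grant et al., 2001], and was used for quantization by Chen et al. [2006]. Here we also need the order of the visits to be computable for every $K$, and all coordinates to share one small set of values.

### 3.1. The set of values

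For $B\ge1$ and $J\ge0$, let

$$\mathcal A(B,J)=\big\{i2^{-a}+i'2^{-a'}:\ i,i',a,a'\in\mathbb Z,\ \ 0\le a\le\log B,\ \ 0\le a'\le J,\ \ |i'|\le B2^{-a}\big\}.$$

An element is a point of a coarse grid plus a short correction on a fine grid. For fixed $(a,a')$, there are at most $3B2^{-a}$ choices of $i'$. For each of them, at most $3\cdot2^a$ choices of $i$ give a sum in $[-1,1]$. Hence

$$|\mathcal A(B,J)\cap[-1,1]|\le9B(1+\log B)(1+J).\tag{3}$$

### 3.2. Scheduling the visits

For $t\in[0,\infty]^m$, let $K(t)=(K^{-1}+\operatorname{diag}t)^{-1}$, extended by continuity. This matrix decreases with $t$ in the semidefinite order, and its $j$th row vanishes when $t_j=\infty$. Let $c_j(t)$ be the value of $1/K(t)_{jj}$ when $t_j$ is replaced by zero. It does not depend on $t_j$, is nondecreasing in the other entries, and satisfies

$$1\le c_j(t)\le(K^{-1})_{jj}\le\nu^{-2}.$$

The Sherman–Morrison formula gives $K(t)_{jj}=1/(c_j(t)+t_j)$. If $t'$ is obtained from $t$ by raising a finite entry $t_j$, it also gives

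$$K(t)-K(t')=\big(K(t)_{jj}-K(t')_{jj}\big)\,vv^T,\qquad v=\frac{K(t)_{\cdot j}}{K(t)_{jj}}.\tag{4}$$

When all entries of $t'$ are finite, the matrix determinant lemma gives

$$\frac{\det(I+K\operatorname{diag}t')}{\det(I+K\operatorname{diag}t)}=\frac{c_j(t)+t'_j}{c_j(t)+t_j}.\tag{5}$$

A *schedule* starts from $t=0$ and visits each coordinate twice, in some order. The first visit to $j$ sets $t_j$ to a finite value $\tau_j\ge 0$, and the second sets it to $\infty$. Let $c_j\le c_j'$ be the values of $c_j(t)$ at these two visits. The *load* of $j$ is

$$\Lambda_j=c_j\,\frac{c'_j+\tau_j}{c_j+\tau_j}.\tag{6}$$

We will see that coordinate $j$ needs about $\sqrt{\Lambda_j}$ values.

We use schedules made of sweeps numbered $0,\dots,m+3$, each going through slots $1,\dots,m$ in order. Let $\bar\tau$ be the smallest power of two with $\bar\tau\ge\nu^{-2}$. Coordinate $j$ carries a label $(a_j,\tau_j)$ with $\tau_j\in\{0,1,2,4,\dots,\bar\tau\}$, and is visited in slot $j$ of sweeps $a_j$ and $a_j+1$. To *promote* $j$ is to move $\tau_j$ to the next value of this list or, if $\tau_j=\bar\tau$, to change its label to $(a_j-1,0)$. The gap argument in Algorithm 1 is borrowed from push-relabel methods for flows [Goldberg and Tarjan, 1988].

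> **Algorithm 1. Scheduling**
>
> **Input:** $K$, $\nu$ and a threshold $\Theta>1$.
>
> 1. Give every coordinate the label $(m+2,0)$.
> 2. While some $j$ has $a_j\ge1$ and $\Lambda_j>2\Theta$, promote it and recompute the loads.
> 3. Choose $a\in\{1,\dots,m+1\}$ different from all the $a_j$, and set $T=\{j:a_j<a\}$.
>
> **Output:** the schedule and $T$.

**Proposition 3.1.** *Algorithm 1 stops after at most $m(m+2)(2+\log\bar\tau)$ promotions. All visits to $T$ precede all other visits, $\Lambda_j\le2\Theta$ for $j\notin T$, and*

$$\det K\le\Theta^{-|T|}.$$

**Proof.** The bound on promotions follows by counting labels. Coordinates of $T$ are visited in sweeps up to $a$, and the others in sweeps from $a+1$ on. The latter have $a_j\ge1$, so their load is at most $2\Theta$.

Promoting $j$ does not decrease $t_j$ at any instant of the schedule. So it does not decrease $c_i$ or $c_i'$ for $i\ne j$. Since (6) is nondecreasing in each of these two quantities, no other load decreases.

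The load of $j$ itself is at most halved. Indeed, if $a_j$ is unchanged then so are $c_j$ and $c_j'$, and the denominator in (6) at most doubles. For the step from $\tau_j=0$ to $\tau_j=1$, this uses $c_j\ge1$. If $a_j$ decreases, the new second visit takes the place of the old first visit, so the new load is the old $c_j$. The old load was at most $c_j(c_j'+\bar\tau)/\bar\tau\le2c_j$.

It follows that every coordinate that was ever promoted ends with a load larger than $\Theta$. This includes all of $T$.

Now run the visits to $T$ with a large number $\omega$ in place of $\infty$. Multiplying the ratios (5) gives

$$\det(I+\omega K_T)=\prod_{j\in T}\frac{c_j+\tau_j}{c_j}\cdot\frac{c_j'+\omega}{c_j'+\tau_j},$$

where $c_j$ and $c'_j$ depend on $\omega$ and converge to their values in the schedule. Dividing by $\omega^{|T|}$ and letting $\omega\to\infty$, we get

$$\det K_T=\prod_{j\in T}\Lambda_j^{-1}\le\Theta^{-|T|}.$$

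Finally, $\det K\le\det K_T\prod_{j\notin T}K_{jj}\le\det K_T$ by Fischer's inequality. ∎

### 3.3. Rounding

Call a visit to $j$ *active* if $j\notin T$ and the visit at least halves $K(t)_{jj}$. For $j\notin T$, the second visit is always active, and the first is active exactly when $\tau_j\ge c_j$.

> **Algorithm 2. Two-visit rounding**
>
> **Input:** $u\in\mathbb R^m$, a scale $\theta\in(0,1]$ and the output of Algorithm 1.
>
> Set $e=0$. For each active visit in order, with $j$ its coordinate and $t$ the state just before it:
>
> 1. Let $\Delta$ be the largest integer power of two with $\Delta\le\theta\sqrt{K(t)_{jj}}$, and let $v$ be as in (4).
> 2. Round $u_j+e_j$ to an adjacent multiple of $\Delta$, at random and without bias. Let $\zeta$ be the change.
> 3. Set $e\leftarrow e+\zeta v$.
>
> **Output:** $e$.

A *gauge* is a finite, nonnegative, convex and positively homogeneous function. It need not be symmetric.

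**Proposition 3.2.** *The output of Algorithm 2 satisfies $e_T=0$. For every gauge $\|\cdot\|$ and $G\sim\mathcal N(0,K)$,*

$$\mathbb E\|e\|\le2\theta\,\mathbb E\|G\|.$$

*With probability at least $3/4$, we have $u_j+e_j\in\mathcal A(B,J)$ for all $j\notin T$, where*

$$B=\frac{12\sqrt{\Theta\ln(8d)}}{\theta},\qquad J=\log\frac4{\theta\nu}.\tag{7}$$

**Proof.** Once $t_i=\infty$, all later vectors $v$ have $v_i=0$. So $e_T=0$, and no coordinate moves after its second visit.

Index the active visits by $l$. The quantities $\Delta_l$ and $v_l$ are deterministic, and the $\zeta_l$ are martingale differences with $|\zeta_l|\le\Delta_l$. If visit $l$ takes $t$ to $t'$, then (4) and the definition of an active visit give $\Delta_l^2v_lv_l^T\preceq2\theta^2(K(t)-K(t'))$. Summing from any state $t$ of the schedule onward,

$$\sum_{l\text{ after }t}\Delta_l^2\,v_lv_l^T\preceq2\theta^2K(t).\tag{8}$$

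Let $\phi$ be convex on $\mathbb R$ and let $\zeta\in[-\Delta,\Delta]$ be centered. For a uniform sign $\sigma$ and a standard Gaussian $g$,

$$\mathbb E\phi(\zeta)\le\mathbb E\phi(\Delta\sigma)\le\mathbb E\phi\big(\sqrt{\pi/2}\,\Delta g\big).$$

Apply this conditionally to the terms of $e=\sum_l\zeta_lv_l$, from the last to the first. We get $\mathbb E\|e\|\le\mathbb E\|G'\|$ for a centered Gaussian $G'$ whose covariance is at most $\pi\theta^2K\preceq4\theta^2K$, by (8). Jensen's inequality then gives $\mathbb E\|G'\|\le2\theta\,\mathbb E\|G\|$.

Now fix $j\notin T$ and let $\Delta'$ be the step of its second visit. The final value $u_j+e_j$ is a multiple of $\Delta'$. Since $c_j'+\tau_j\le3\nu^{-2}$,

$$1\le\frac1{\Delta'}\le\frac{2\sqrt{c_j'+\tau_j}}{\theta}\le2^J.$$

If the first visit is not active, then $\tau_j<c_j$, and (6) gives $c_j'+\tau_j\le2\Lambda_j\le4\Theta$. Hence $1/\Delta'\le B$, and the final value lies in $\mathcal A(B,J)$ with $i'=0$.

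Otherwise, let $\Delta\ge\Delta'$ be the step of the first visit. Since $c_j\le\Lambda_j$, we have $1\le1/\Delta\le2\sqrt{c_j}/\theta\le B$. That visit leaves coordinate $j$ at some $i\Delta$, so its final value is $i\Delta+i'\Delta'$ with $i'\in\mathbb Z$. The drift $i'\Delta'$ is the sum of all later martingale increments of this coordinate. By (8), the squares of their bounds sum to at most $2\theta^2/(c_j+\tau_j)$.

Put $s=2\sqrt{\ln(8d)}$. By Azuma's inequality, $|i'|\Delta'\le s\theta/\sqrt{c_j+\tau_j}$ except with probability $2\exp(-s^2/4)=1/(4d)$. When this holds,

$$|i'|\le2s\sqrt{\frac{c_j'+\tau_j}{c_j+\tau_j}}=2s\sqrt{\frac{\Lambda_j}{c_j}}\le\frac{4s\sqrt{2\Theta}}{\theta}\,\Delta\le B\Delta,$$

so the final value lies in $\mathcal A(B,J)$. A union bound over $j$ concludes the proof. ∎

## 4. Clustered points in convex sets

We now consider a convex body $C$ given by a membership oracle, together with $x_0$ and $r>0$ such that

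$$x_0+[-r,r]^d\subset C\subset[-1,1]^d.\tag{9}$$

Running times count arithmetic operations and oracle calls.

### 4.1. Gaussian approximation of projections

Let $|S|=m\ge1$. Let $\mu$ and $\Sigma$ be the mean and covariance of the uniform distribution on $P_SC$, and let $\|x\|_S=\inf\{\lambda>0:\mu+x/\lambda\in P_SC\}$. We use three known results.

**(a)** With $\mathbb B$ the Euclidean unit ball [Kannan et al., 1995],

$$\mu+\Sigma^{1/2}\mathbb B\subset P_SC\subset\mu+(m+1)\Sigma^{1/2}\mathbb B.$$

**(b)** If $Y$ is a centered log-concave vector in dimension at most $d$ and $G$ is a centered Gaussian with the same covariance, then $\mathbb E\|G\|\le\Gamma\,\mathbb E\|Y\|$ for every gauge. Here $\Gamma=c_0\log d$ for a universal constant $c_0\ge1$ [Bizeul and Klartag, 2025, Theorem 1.5 and Corollary 1.6]. In particular, $\mathbb E\|G\|_S\le\Gamma$ for every centered Gaussian with covariance at most $\Sigma$.

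**(c)** The ellipsoid method gives a weak membership oracle for $P_SC$ [Grötschel et al., 1988]. Random walk sampling [Kannan et al., 1997] then gives $\hat\mu$ and $K$ such that

$$\|\Sigma^{-1/2}(\hat\mu-\mu)\|_2\le\tfrac14,\qquad\tfrac14\Sigma\preceq K\preceq\Sigma\tag{10}$$

with probability at least $1-p$, in time polynomial in $d$, $\log(1/r)$ and $1/p$.

The body $P_SC$ has width at least $2r$ in every direction, so (a) gives $\Sigma\succeq(r/(d+1))^2I$. Also $\Sigma_{jj}\le1$ by (9). Under (10), the matrix $K$ therefore meets the assumptions of Section 3 with $\nu=r/(4d)$, and $\|\hat\mu-\mu\|_S\le1/4$.

Any $x$ with $\|x-\mu\|_S\le1/2$ can be *lifted* in polynomial time to a point $z\in C$ with $z_S=x$. Indeed, by (a), $P_SC$ contains the ball of radius $r/(2d+2)$ around $x$. Hence $x=(1-\lambda)x'+\lambda P_Sx_0$ for some $x'\in P_SC$ and some $\lambda\ge r/\mathrm{poly}(d)$. The gauge of $C$ centered at $x_0$ is then at most $1-\lambda$ at some point of $\{z:z_S=x\}$. It suffices to minimize it on this affine space to accuracy $\lambda$.

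### 4.2. Peeling algorithm

Algorithm 2 leaves the coordinates of $T$ untouched. We treat them recursively in the projection $P_TC$, and combine the levels of the recursion by averaging points of $C$. Given $q\ge2$, set

$$\Theta=140q^2,\qquad N=1+\lceil\log\Theta\cdot\ln d\rceil,\qquad\theta=\frac1{32N\Gamma},\qquad\nu=\frac r{4d},$$

and let $\mathcal A=\mathcal A(B,J)$ with $B$ and $J$ as in (7).

> **Algorithm 3. Finding a clustered point**
>
> **Input:** $C$, $x_0$, $r$, $q$ and an integer $0\le b<d$.
>
> 1. Set $S_1=\{1,\dots,d\}$. For $k=1,2,\dots$, as long as $|S_k|>b$:
>    - compute estimates $(\hat\mu_k,K_k)$ for $P_{S_k}C$ as in (10), and lift $\hat\mu_k$ to $z^k\in C$;
>    - run Algorithm 1 on $K_k$, and let $S_{k+1}\subset S_k$ be its set $T$.
> 2. Let $N_0$ be the number of rounds in step 1. Write $z=\frac1{N_0}\sum_kz^k$ for the current average.
> 3. For $k=N_0,\dots,1$:
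>    - run Algorithm 2 on $u=z_{S_k}$ with the $k$th schedule, and get $e$;
>    - accept $e$ if $u_j+e_j\in\mathcal A$ for all $j\in S_k\setminus S_{k+1}$ and the lifting of $\hat\mu_k+N_0e$ succeeds, and otherwise draw again;
>    - replace $z^k$ by this lift.
>
> **Output:** $z$.

The algorithm reports failure if step 1 exceeds $N$ rounds, if one of its lifts fails, or if a round of step 3 exceeds $\lceil\log(10N)\rceil$ draws.

**Theorem 4.1.** *Let $C$ satisfy (9), let $2\le q\le d$ and let $b\ge0$ be an integer. Assume that*

$$\operatorname{vol}(P_SC)\ge q^{-|S|}\qquad\text{for all }S\text{ with }|S|>b.\tag{11}$$

*Then $C$ contains a point with at most*

$$b+O\big(q\log^5d\,\log(d/r)\big)$$

*distinct entries. All but $b$ of its entries lie in $\mathcal A$, which depends only on $(d,q,r)$. Such a point can be found with probability at least $1-p$ in time polynomial in $d$, $\log(1/r)$ and $\log(1/p)$.*

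**Proof.** If $b\ge d$, return $x_0$. Otherwise run Algorithm 3, computing each estimate with failure probability at most $1/(10N)$. Assume that (10) holds in every round.

We first bound the number of rounds. Let $m=|S_k|>b$. The Gaussian maximizes entropy at fixed covariance, so $\operatorname{vol}(P_{S_k}C)^2\le\det(2\pi\mathrm e\,\Sigma)$. With (10), (11) and $8\pi\mathrm e\le70$, this gives

$$\det K_k\ge(8\pi\mathrm e\,q^2)^{-m}\ge(\Theta/2)^{-m}.$$

Proposition 3.1 gives $\det K_k\le\Theta^{-|S_{k+1}|}$. Therefore

$$|S_{k+1}|\le\Big(1-\frac1{\log\Theta}\Big)|S_k|,$$

and $N_0\le N$.

Next, consider one draw in round $k$ of step 3. By Proposition 3.2 and (b),

$$\mathbb E\|N_0e\|_{S_k}\le2N\theta\Gamma=\tfrac1{16}.$$

By Markov's inequality, $\|N_0e\|_{S_k}\le1/4$ with probability at least $3/4$. In that case $\|\hat\mu_k+N_0e-\mu\|_{S_k}\le1/2$, and the lifting succeeds. The entries lie in $\mathcal A$ with probability at least $3/4$. Each draw is thus accepted with probability at least $1/2$, and the whole run fails with probability at most $1/10+1/10$.

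We now check the output. All the $z^k$ lie in $C$, so $z\in C$. Round $k$ changes $z^k_{S_k}$ from $\hat\mu_k$ to $\hat\mu_k+N_0e$, hence changes $z_{S_k}$ by exactly $e$. This puts the entries indexed by $S_k\setminus S_{k+1}$ in $\mathcal A$. It leaves unchanged those indexed by $S_{k+1}$, which include all entries rounded before. At the end, every entry outside $S_{N_0+1}$ lies in $\mathcal A\cap[-1,1]$, and $|S_{N_0+1}|\le b$.

Since $q\le d$, we have $N=O(\log^2d)$, $B=O(q\log^{7/2}d)$, $\log B=O(\log d)$ and $J=O(\log(d/r))$. The count follows from (3). The output can be verified, so $O(\log(1/p))$ independent runs reduce the failure probability to $p$. ∎

### 4.3. Minimizing a convex loss

We now combine Proposition 2.1 and Theorem 4.1 to obtain our main result.

**Theorem 4.2.** *Let $F$, $L$ and $\rho$ be as in Section 2.1, and let $0<\epsilon\le L$. There is a randomized algorithm which, given $(Q,L,\rho,\epsilon,p)$ and a value oracle for $F_\xi$, runs in time polynomial in $d$, $\log(L/\epsilon)$ and $\log(1/p)$, and returns $\hat w\in[-1-2\rho,1+2\rho]^d$ with*

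$$O\Big(\frac Q\rho\,\log^5d\,\log\frac{dL}\epsilon\Big)$$

*distinct entries. For every $\xi\in[-\rho,\rho]^d$, we have $F_\xi(\hat w)\le f_Q+\epsilon$ with probability at least $1-p$. In particular, for uniform $\xi$,*

$$F_\xi(\hat w)\le\mathrm{OPT}_Q(\xi)+\epsilon\tag{12}$$

*with probability at least $1-d^{-Q}-p$.*

**Proof.** Set $\delta=\epsilon/(4L)$, $R=1+2\rho\le3$ and $q=3Q/\rho$. By (2), there are $\xi'\in[-\rho,\rho]^d$ and $w'\in[-1,1]^d$ with $F(w'-\xi')\le f_Q$. The point $w'-\xi'+\xi$ shows that the minimum of $F_\xi$ on $[-R,R]^d$ is at most $f_Q$.

Minimize $F_\xi$ on this cube to accuracy $L\delta$, and multiply the result by $1-\delta/R$. We obtain $x_0\in[-R+\delta,R-\delta]^d$ with $F_\xi(x_0)\le f_Q+2L\delta$. If $q>d$, then $x_0$ has fewer than $q$ distinct entries and we return it.

Otherwise, consider the sublevel sets

$$C_f=\{w\in[-R,R]^d:F_\xi(w)\le f\}.$$

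Let $f_0=F_\xi(x_0)+L\delta$, so that $f_0\le f_Q+3L\delta$. For $f\ge f_0$, the set $C_f$ contains $x_0+[-\delta,\delta]^d$. Hence $C_f/R$ satisfies (9) with center $x_0/R$ and $r=\delta/3$. If also $f\ge f_Q+L\delta$, then $C_f\supset\xi+D$. By Proposition 2.1, $C_f/R$ then satisfies (11) with $b=\lceil Q\log(3d/\delta)\rceil$.

If $F_\xi(0)\le f_0$, return $0$. Otherwise bisect the interval $[f_0,F_\xi(0)]$, whose length is at most $3L$, starting with the solution $0$. At each midpoint $f$, run the algorithm of Theorem 4.1 on $C_f/R$. On success, store the rescaled point and lower the upper end to $f$. On failure, raise the lower end to $f$. Stop when the interval has length at most $L\delta$.

There are $O(\log(1/\delta))$ calls, and we divide the failure probability $p$ among them. With probability at least $1-p$, no call with $f\ge f_Q+L\delta$ fails. The lower end then never exceeds $f_Q+3L\delta$, so the stored point has loss at most $f_Q+4L\delta=f_Q+\epsilon$. Theorem 4.1 bounds its number of distinct entries, and (12) follows from (2). ∎

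The design enters the number of groups only through $\log L$. Since $f_Q\le\max_\xi\mathrm{OPT}_Q(\xi)$, the theorem also has a minimax form: on every shift, the algorithm matches up to $\epsilon$ the worst-case loss of exhaustive search with $Q$ groups.

### 4.4. Implementation and complexity

All the loads of a schedule are computed by $2m$ rank one updates (4), at cost $O(m^3)$. Once the vectors $v_l$ are stored, Algorithm 2 costs $O(m^2)$. Algorithm 3 calls the sampler on $O(\log^2d)$ projections. The index of a group can be stored in

$$\log(Q/\rho)+\log\log(dL/\epsilon)+O(\log\log d)$$

bits, against $\log Q$ for the optimal solution of (1). The guarantees are asymptotic, and we have not optimized the constants or the power of $\log d$. They concern the value of the loss, and do not imply recovery of a planted partition.

## 5. Lower bounds

### 5.1. Number of distinct values

The product $q\log(1/r)$ in Theorem 4.1 is needed even with unlimited computation.

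**Proposition 5.1.** *For all $q\ge12$ and all integers $\beta\ge4$, there are $d\ge q$ and a convex body satisfying (9) with $r=q^{-\beta}/\beta$ and (11) with $b=0$, in which every point has more than*

$$\frac{\beta q}{10}\ge\frac{q\log(1/r)}{20\log d}$$

*distinct entries.*

**Proof.** Let $\eta=q^{-\beta}$, $n=\lceil\beta q\log(3/r)\rceil$ and $d=n\beta$. Split the coordinates into $n$ blocks of size $\beta$, and let $s_i(w)$ be the sum of $w$ on block $i$. For $y\in[-1/4,1/4]^n$, set

$$C_y=\{w\in[-1,1]^d:\ |s_i(w)-y_i|\le\eta\text{ for all }i\}.$$

This body contains the cube of half-side $r$ around the vector equal to $y_i/\beta$ on block $i$.

The set $E_s=\{u\in[-1,1]^s:|\mathbf 1^Tu|\le1/2\}$ has volume at least $2^s/(2s)\ge1$, because a sum of $s$ uniform variables is symmetric and unimodal on $[-s,s]$. The projection of one block on $s<\beta$ coordinates contains $E_s$. A whole block has volume at least $2\eta\operatorname{vol}(E_{\beta-1})\ge q^{-\beta}$. As $C_y$ is a product over the blocks, (11) holds.

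Suppose that every $C_y$ contains a point with at most $k=\lfloor\beta q/10\rfloor$ values. Round these values toward zero to multiples of $r$, which moves each block sum by at most $\eta$. There are at most $(3/r)^k\le2^n$ lists of rounded values. Given the list, each block sum takes at most $\binom{k+\beta}{\beta}$ values. Cubes of side $4\eta$ around the resulting vectors cover $[-1/4,1/4]^n$, so

$$2^{-n}\le2^n\Big(4\eta\binom{k+\beta}{\beta}\Big)^n.$$

This implies

$$1\le16\,\eta\binom{k+\beta}{\beta}\le16\Big(\mathrm e\Big(\frac1q+\frac1{10}\Big)\Big)^\beta<16\cdot2^{-\beta}\le1,$$

a contradiction. The inequality in the statement follows from $\log(1/r)\le2\beta\log q$ and $q\le d$. ∎

### 5.2. Computational limits

We use the learning with errors assumption [Regev, 2009], with short secrets [Applebaum et al., 2009] and subexponential modulus.

**Assumption (LWE).** *There is $\gamma\in(0,1)$ such that the following holds for $M=2^{\lceil k^\gamma\rceil}$ and every polynomially bounded $m=m(k)$. Let $A$ be uniform in $\mathbb Z_M^{k\times m}$. Let $s\in\mathbb Z^k$ and $e\in\mathbb Z^m$ have independent discrete Gaussian entries of standard deviation $k$, truncated to $[-k^2,k^2]$. Then no polynomial time algorithm distinguishes $(A,A^Ts+e\bmod M)$ from uniform with non-negligible advantage.*

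The first two parts of the next result replace a uniform matrix by an LWE matrix, a device used by Goldwasser et al. [2010]. For fixed values $\pm1$, lattice hardness of related balancing problems was proved by Vafa and Vaikuntanathan [2025].

Call a *solver* a randomized polynomial time algorithm, in the bit model, which receives a least squares loss $F(e)=\|Xe-y\|_2^2$ and the shift $\xi$, and returns $\hat w\in[-3,3]^d$ satisfying (12) with probability at least $1/2$. It may read as many bits of $\xi$ as its time allows.

**Theorem 5.2.** *Assume LWE. There is $c>0$ such that the following hold, even for solvers restricted to instances with $d^c\le\log(L/\epsilon)\le d^{1/3}$.*

1. *For $Q=2$ and $\xi$ uniform in $[-1,1]^d$, no solver always uses at most $c\log(L/\epsilon)/\log d$ distinct values.*
2. *In the same setting and for any fixed $\alpha\in(0,1/2)$, no solver always takes its values in an arithmetic progression of length at most $(L/\epsilon)^{1/2-\alpha}$, even one that it chooses.*
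3. *For $\xi=0$ and $Q=\sqrt d$, no solver always uses at most $d/4$ distinct values.*

**Proof.** We represent residues in $\{0,\dots,M-1\}$ and write $H$ for a sufficiently large fixed power of $k$. Note that $H=M^{o(1)}$.

*Instance for parts 1 and 2.* Let $n=2k$ and $m=n\log M+k$. By a hybrid argument, a uniform $\bar A\in\mathbb Z_M^{n\times m}$ is indistinguishable from

$$\bar A=\begin{pmatrix}A\\ VA+E\bmod M\end{pmatrix},\tag{13}$$

where the rows of $V\in\mathbb Z^{k\times k}$ and $E\in\mathbb Z^{k\times m}$ are independent secrets and errors. Given $\bar A$, set

$$X=(\bar A/M,\ I_n,\ \dots,\ I_n),$$

with $10m$ copies of the identity, so that $d=m+10mn=\Theta(k^{2+\gamma})$. Take $F(e)=\|Xe\|_2^2$, $L=8nd^2$ and $\epsilon=n/M^2$. Then $\log(L/\epsilon)=(2+o(1))\log M$, which lies in the stated range for small $c$ and large $k$.

Our test draws $\xi$, runs the solver, and accepts if $\hat w\in[-3,3]^d$ and $F_\xi(\hat w)\le2\epsilon$. We show that it accepts with probability at least $1/2-o(1)$ when $\bar A$ is uniform, and with probability $o(1)$ under (13).

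*Uniform case.* Let $g=X(\xi+\frac12\mathbf 1)$. Because of the identity columns, $\lfloor Mg\rfloor\bmod M$ is uniform and independent of $\bar A$. For $z\in\{0,1\}^m$, the events

$$\bar Az\equiv\lfloor Mg\rfloor\pmod M$$

have probability $M^{-n}$. They are pairwise independent, since the difference of two distinct binary vectors has an entry $\pm1$. Their expected number is $2^k$, so by Chebyshev's inequality one of them occurs with probability at least $1-2^{-k}$.

For such a $z$, the vector $h=(\lfloor Mg\rfloor-\bar Az)/M$ is integral. Each $h_i$ differs from $5m$ by at most $3m/2+1$, plus a sum of $10m$ independent uniform variables on $[-1,1]$. By Hoeffding's inequality, all these sums are at most $2m$ in absolute value with probability $1-o(1)$. Then $h\in[0,10m]^n$, so $h$ is the sum of a subset of the identity columns.

This extends $z$ to $\bar z\in\{0,1\}^d$ with $\|X\bar z-g\|_\infty\le1/M$. The vector $\bar z-\frac12\mathbf 1$ shows that $\mathrm{OPT}_2(\xi)\le\epsilon$. The test thus accepts with probability at least $1/2-o(1)$.

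*LWE case.* Let $U=(-V,\ I_k)$. By (13),

$$UX=G+(E/M,\ 0),$$

where $G$ is an integer matrix with polynomially bounded entries. Suppose the test accepts. Then every $w$ with $\|w-\hat w\|_\infty\le2/M$ satisfies

$$\|Gw-G\xi\|_\infty\le H/M.\tag{14}$$

The columns of $G$ include those of $I_k$, so given $G$, the vector $G\xi$ has density at most $2^{-k}$. For a fixed value of $Gw$, the event (14) therefore has probability at most $(H/M)^k$. It remains to count the values of $Gw$.

For part 1, suppose $\hat w$ has at most $Q'$ values. Round them to multiples of $1/M$ to get $w=Zv$. The matrix $GZ\in\mathbb Z^{k\times Q'}$ has entries bounded by $H$, so the acceptance probability is at most

$$(3H)^{kQ'}\,(7M)^{Q'}\,(H/M)^k.$$

If $Q'\le c\log(L/\epsilon)/\log d$ with $c$ small enough, then $(3H)^{Q'}\le M^{1/4}$ and $Q'\le k/4$ for large $k$. The bound is then $o(1)$.

For part 2, write $\hat w=a\mathbf 1+a'z$ with $a\in[-3,3]$, $a'\in[0,6]$ and $z\in\{0,\dots,Q'-1\}^d$. Here $Q'\le M^{1-\alpha}$ for large $k$. Round $a$ and $a'$ to multiples of $M^{-2}$ to get $w$. The vector $Gz$ is integral with entries bounded by $HQ'$, so the acceptance probability is at most

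$$(7M^2)^2\,(3HQ')^k\,(H/M)^k=o(1).$$

*Part 3.* Let $d=k^8$, and let $(A,g)$ be an LWE challenge with $d$ samples. Let $X$ be the orthogonal projection on the real kernel of $A$, and set

$$F(w)=\Big\|X\Big(w+\frac{g}{2k^3M}\Big)\Big\|_2^2,\qquad\epsilon=\frac d{M^2}.$$

Here $L$ can be taken polynomial in $d$, so $\log(L/\epsilon)$ is again in the stated range. We use the same test with $\xi=0$.

In the LWE case, $g=A^Ts+e-Mz$ for an integer vector $z$ with $\|z\|_\infty\le2k^3$. The vector $z/(2k^3)$ has at most $4k^3+1\le\sqrt d$ values and loss at most $\epsilon$. The test accepts with probability at least $1/2$.

In the uniform case, acceptance implies

$$\|g+2k^3M\hat w-Mu\|_2\le2k^3\sqrt{2d}$$

for some $u$ in the range of $A^T$ with $\|u\|_2\le H$. Replace $u$ by a point of a $1/M$-net, and round the values of $\hat w$ to multiples of $1/M$. These choices determine $g$ to within $H$ in each coordinate. Given $A$, the number of vectors $g$ that can be accepted is thus at most

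$$(3HM)^k\cdot d^d\,(7M)^{d/4}\cdot(3H)^d=M^{d/4+o(d)}.$$

There are $M^d$ vectors $g$ in all, so the test accepts with probability $o(1)$. ∎

For $Q=2$ and $\rho=1$, part 1 matches the number of groups in Theorem 4.2 up to a power of $\log d$. On the instances of part 3, the bound $Q\log^5d\,\log(dL/\epsilon)$ is $o(d)$. Under LWE, it therefore cannot be achieved in polynomial time for all unshifted losses.
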